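# Exact Fringes in the Laplacian Spectrum of Modular Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tails of the Laplacian spectrum of a random network break into narrow peaks, or fringes. Peixoto's mean-field equations for stochastic block models produce such fringes, and were reported to describe them well at large degree. We show that they are not exact at this resolution, and we find the true limit. We take a fixed block structure with degrees of order $d\to\infty$, where $d$ is at most a small power of the number of nodes. We treat any block that has internal edges and a mean degree shared by no other block, as well as models whose blocks all have the same mean degree. In the window where the fringes develop, at distance of order $\sqrt{d\log d}$ from the mean degree, the spectrum converges to a periodic profile with one parameter. Each of its Fourier coefficients is a finite sum over trees with Bessel weights. The mean-field profile results from linearizing the Bessel function. It has the correct first harmonic up to a phase and an incorrect second harmonic, and it opens gaps that the true profile never has. At the outer end of the window the mean-field fringe is a semicircle, whereas the true fringe passes from a Lorentzian to a Gaussian.

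---

The Laplacian $\boldsymbol L=\boldsymbol D-\boldsymbol A$ governs diffusion and synchronization on a network. For a random graph of large degree, its rescaled spectrum is the free convolution of a Gaussian and a semicircle [1,2]. This smooth law also holds locally in the bulk [3], and the extreme eigenvalues of Laplacian random matrices are studied in Refs. [4,5]. The tails of a graph's spectrum are not smooth, however, because degrees are integers. At fixed mean degree the resulting peaks have been studied by defect approximations [6] and by solving replica or cavity equations numerically [7,8]. Peixoto [9] proposed a much simpler system for large degrees, with one scalar equation per block, and found good numerical agreement even for the fringes. To our knowledge, the shape of the fringes at large degree has not been determined.

Here we determine this shape, and thereby obtain a lower bound on the error of the equations of Ref. [9]. The error persists for a simple reason. Where the fringes develop, a node of degree $k$ has many neighbors, but only $O(1)$ of them have degree close to $k$, and their contributions do not average out. The problem can still be solved, because summing over integer degrees collapses the cavity equation to a recursion for counting trees. The Bessel kernel that appears is the one familiar from Bray and Rodgers [10] and its rigorous versions [11,12]. The source of solvability resembles that of Lloyd's model [13].

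***Model and fringe window. —*** There are $N$ nodes in $B$ blocks of sizes $n_s$. Nodes in blocks $s$ and $s'$ are joined independently with probability $\kappa_{ss'}/n_{s'}=\kappa_{s's}/n_s$. Block $s$ has mean degree $d_s=\sum_{s'}\kappa_{ss'}>0$. The numbers $B$, $n_s/N$ and $\kappa_{ss'}/d$ are fixed. All limits are taken as
$$d\to\infty,\qquad d\le N^{c_0},$$
where $c_0>0$ is a small absolute constant. We write $\ell=\log d$.

The equations of Ref. [9] for $\boldsymbol L$ are
$$g_s(z)=\sum_{j\ge0}\frac{e^{-d_s}d_s^j/j!}{z-j-\sum_{s'}\kappa_{ss'}g_{s'}(z)},\tag{1}$$
with $g_s$ analytic and $\operatorname{Im}g_s\le0$ for $\operatorname{Im}z>0$. The predicted spectrum $\mu^{\rm mf}$ has Stieltjes transform $\Gamma^{\rm mf}=\sum_sn_sg_s/N$.

Fix a block $r$ with $\kappa_{rr}>0$ and $d_r\ne d_s$ for all $s\neq r$. Put
$$D=d_r,\qquad \kappa=\kappa_{rr},\qquad f=\kappa/D,\qquad p_j=e^{-D}D^j/j!.$$
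If instead all blocks have the same mean degree, Eq. (1) and the cavity equations below reduce to those of one block. The results then hold with $n_r=N$, $\kappa=D$ and no other blocks.

The relevant parameter is $\alpha_k=\kappa p_k$. Asymptotically, it is the mean number of neighbors of degree $k$ that a node of block $r$ has in its own block. Fix any $A\ge1$, and let the integer $k$ vary with $d$ in the *window*
$$\ell^{-A}\le\alpha_k\le A.\tag{2}$$
This forces $|k-D|\sim\sqrt{D\ell}$, and either sign of $k-D$ is allowed.

To locate the fringes, set
$$H_k=\sum_{j\ne k}\frac{p_j}{k-j},\qquad \beta=\sum_{s\ne r}\frac{\kappa_{rs}}{D-d_s},\qquad \gamma=fH_{k-1}-f^2H_{k-1}^2+\frac\beta k,$$
$$E_k=k(1+\gamma),\qquad E_k^{\rm mf}=k+\kappa H_k+\beta .$$
With $\lambda_i$ the eigenvalues of $\boldsymbol L$, the true and predicted local spectra are
$$\Lambda_k=\frac1{n_rp_k}\sum_i\delta_{\lambda_i-E_k},\qquad \Lambda_k^{\rm mf}=\frac N{n_rp_k}\,\mu^{\rm mf}(E_k^{\rm mf}+\cdot\,).$$

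***The periodic profile. —*** Let $J_1$ be the Bessel function of the first kind, and put
$$W(y)=-2\pi\sqrt y\,J_1(4\pi\sqrt y).$$

**Theorem 1.** *Suppose that (2) holds and $\alpha_k\to\alpha\in[0,\infty)$.*

*(i) $\Lambda_k$ converges vaguely, in probability, to a measure $\rho_\alpha$ of period one with unit mass per period. For $m\ge1$ its Fourier coefficients are*
$$\hat\rho_\alpha(m)=m\,e^{-2\pi^2\alpha m}\sum_{n=1}^m\frac{\alpha^{n-1}}{n!}\sum_{T}\ \sum_{\substack{m_1+\dots+m_n=m\\ m_i\ge1}}\frac{\prod_{ij\in T}W(m_im_j)}{m_1\cdots m_n},\tag{3}$$
*where $T$ runs over the trees on $\{1,\dots,n\}$.*

*(ii) $\Lambda^{\rm mf}_k$ converges vaguely to the measure $\rho_\alpha^{\rm mf}$ obtained by replacing $J_1(x)$ with $x/2$ in (3). Moreover $E_k-E_k^{\rm mf}\to f$.*

*(iii) For every $\alpha>0$, $\rho_\alpha$ has a density bounded above and below by positive constants. For $0<\alpha<1/\pi^2$, $\rho_\alpha^{\rm mf}$ vanishes on an interval.*

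The first harmonics agree, $\hat\rho_\alpha(1)=\hat\rho^{\rm mf}_\alpha(1)=e^{-2\pi^2\alpha}$. The second ones are
$$\hat\rho_\alpha(2)=e^{-4\pi^2\alpha}\bigl(1-2\pi J_1(4\pi)\alpha\bigr),\qquad \hat\rho^{\rm mf}_\alpha(2)=e^{-4\pi^2\alpha}\bigl(1-4\pi^2\alpha\bigr).\tag{4}$$
The brackets are about $1+0.97\alpha$ and $1-39.5\alpha$. When $f=1$ the displacement in (ii) is a full period, so Eq. (1) gets both the amplitude and the phase of the leading oscillation right. When $f<1$ it also misplaces the fringes, by the fraction of a node's edges that stay inside its block.

***Isolated fringes. —*** At $\alpha=0$ both profiles equal $\sum_{n\in\mathbb Z}\delta_n$, and a finer scale is needed. Let
$$\sigma_*=\begin{cases}\sqrt{f(1-f)/\ell},&f<1,\\ 1/\ell,&f=1.\end{cases}$$
Write $\mathcal N(v)$ and $\mathcal S(v)$ for the centered Gaussian and semicircle laws of variance $v$, and $\mathcal C(a)$ for the Cauchy law of half-width $a$. The symbols $*$ and $\boxplus$ denote ordinary and free convolution.

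**Theorem 2.** *Suppose that (2) holds and $\alpha_k\to0$. Put $\varepsilon=\alpha_k+\sigma_*$, suppose $\alpha_k/\varepsilon\to a$, and let $b=1-a$. Then the restriction of $\Lambda_k$ to $[-\frac12,\frac12]$, magnified by $1/\varepsilon$, converges weakly in probability to*
$$\bigl(\mathcal C(\pi a)*\mathcal N(b^2)\bigr)\boxplus\mathcal S(c_f),\qquad c_f=\begin{cases}0,&f<1,\\ ab,&f=1.\end{cases}\tag{5}$$
*The same restriction of $\Lambda_k^{\rm mf}$, magnified by $1/\sqrt{\alpha_k}$, converges weakly to $\mathcal S(1)$.*

The Cauchy factor comes from neighbors of degree near $k$, and the Gaussian factor from fluctuations among typical neighbors. The semicircle comes from nodes of degree $k$ at distance two.

Together the theorems give a lower bound throughout the window.

**Corollary 3.** *There is $c>0$, depending only on $A$ and the block structure, with the following property. For large $d\le N^{c_0}$, every $k$ satisfying (2), and every $|y|\le\frac12$, the expected total variation of $\Lambda_k-\Lambda_k^{\rm mf}(y+\cdot\,)$ on $[-1,1]$ is at least $c$.*

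*Proof.* Otherwise the variation tends to zero along a sequence on which $\alpha_k$, $\alpha_k/\varepsilon$ and $y$ converge. By Theorem 1, $\rho_\alpha$ is then a translate of $\rho_\alpha^{\rm mf}$. The first harmonic forces $y\to0$. Since $|J_1|\le1$, Eq. (4) forces $\alpha=0$. By Theorem 2 and the convergence of types theorem, (5) is then an affine image of a semicircle. This is impossible, because (5) has unbounded support. ∎

***Cavity equations. —*** For fixed $d$ the network converges locally to a multitype Poisson tree [14]. Its Laplacian spectrum converges to the expected spectral measure at the root [15]. By Schur's formula, the Stieltjes transform $\Gamma$ of this limit satisfies
$$\Gamma(z)=\sum_s\frac{n_s}N\,\mathbb E\frac1{z-Z_s},\qquad Z_s=\sum_{i=1}^{K_s}\bigl(1+X^{(s)}_i\bigr),\qquad G_s\overset{\rm law}=\frac1{z-1-Z_s}.\tag{6}$$
Here $K_s$ is Poisson with mean $d_s$. The $X_i^{(s)}$ are independent of it and of each other, and each has the law of $G_{s'}$ with probability $\kappa_{ss'}/d_s$. The $G_s$ are diagonal resolvent entries. Thus they are analytic in $z$, with $\operatorname{Im}G_s\le0$ and $|G_s|\le1/\operatorname{Im}z$.

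Set $z=E_k+\zeta$, $\eta=\operatorname{Im}\zeta$ and $X_i=X_i^{(r)}$, and define
$$w_j=\zeta-\sum_{i\le j}(X_i-\gamma),\qquad w=w_k,\qquad S(\zeta)=\mathbb E\,\pi\cot\pi w .$$
Note that $\operatorname{Im}w_j\ge\eta$. For $t\ge0$ let
$$\Psi_t(w)=\lim_{R\to\infty}\sum_{|n|\le R}\bigl(e^{-it/(w+n)}-1\bigr).$$
The next reduction is proved in the Supplemental Material. From now on $\delta=d^{-0.01}$.

**Proposition 4.** *Assume (2). There are a constant $C_1$ and real numbers $c_k$, $\tau\sim f/\ell$ and $\sigma\sim\sigma_*$ such that, uniformly for $|\zeta|\le\ell$, $\eta\ge C_1\alpha_k$ and $0\le t\le\ell^2$,*
$$(1-\tau)\,\mathbb Ew=\zeta-\alpha_kS+O(\delta),\tag{7}$$
$$\frac{N\,\Gamma(E_k+\zeta)}{n_rp_k}=c_k+\frac{S-\tau\zeta/\alpha_k}{1-\tau}+O(\delta/\alpha_k),\tag{8}$$
$$\mathbb Ee^{itw}=\exp\Bigl(it\zeta+\alpha_k\mathbb E\Psi_t(w)+it\tau\,\mathbb Ew-\tfrac12\sigma^2t^2+O(\delta)\Bigr),\tag{9}$$
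*and $\mathbb Ee^{-it(X_1-\gamma)}\to1$. Equations (7) and (8) also hold for $\Gamma^{\rm mf}$, with another real $c_k$, with $z=E_k^{\rm mf}+\zeta$, and with the deterministic value $w=z-k-\sum_s\kappa_{rs}g_s$. Finally, $E_k-E_k^{\rm mf}\to f$.*

The following lemma converts limits of $S$ into limits of spectra.

**Lemma 5.** *Let $\varepsilon\le1$ with $\alpha_k=O(\varepsilon)$, and let $\nu$ be a finite or periodic measure. Suppose that $\varepsilon S(\varepsilon\zeta)\to\int\nu(dx)/(\zeta-x)$, with a principal value at infinity, whenever $\operatorname{Im}\zeta$ is large. Then $\Lambda_k$, magnified by $1/\varepsilon$, converges vaguely to $\nu$ in probability. The same holds for the mean-field quantities.*

*Proof.* Let $\nu_d$ be the magnified measure. By (8) and the finite-size bound of Lemma S2, its Stieltjes transform is $\varepsilon S(\varepsilon\zeta)+o(1)$ in probability, plus an affine function of $\zeta$ with real coefficients.

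To remove this function, fix a large $R$ and put $P(x)=(x^2+R^2)(x^2+4R^2)$. Both $1/P(x)$ and $1/[(\zeta-x)P(x)]$ have partial fraction expansions $\sum_ie_i/(\zeta_i-x)$ with $\sum e_i=\sum e_i\zeta_i=0$. Such combinations annihilate affine functions. Hence the mass of $\nu_d/P$ converges, and its Stieltjes transform converges to that of $\nu/P$ on an open set. This gives vague convergence. ∎

***Summing over integer degrees. —*** We need two properties of $\Psi_t$, valid for $\operatorname{Im}w>0$:
$$\Psi_{2\pi m}(w)=-2\pi^2m+\sum_{m'\ge1}\frac{W(mm')}{m'}e^{2\pi im'w},\tag{10}$$
$$|\Psi_t(w)+\pi t|\le C(1+\sqrt t).\tag{11}$$

For (10), expand the exponential in powers $(w+n)^{-p}$ and use the classical formulas
$$\pi\cot\pi w=-i\pi\Bigl(1+2\sum_{m'\ge1}e^{2\pi im'w}\Bigr),\qquad \sum_n\frac1{(w+n)^p}=\frac{(-2\pi i)^p}{(p-1)!}\sum_{m'\ge1}m'^{\,p-1}e^{2\pi im'w}\quad(p\ge2).$$
The constant term of $\Psi_t$ is $-\pi t$. With $y=2\pi tm'$, the coefficient of $e^{2\pi im'w}$ is
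$$\frac1{m'}\sum_{p\ge1}\frac{(-y)^p}{p!\,(p-1)!}=-\frac{\sqrt y\,J_1(2\sqrt y)}{m'} .$$

For (11), let $\psi(x)=e^{-it/(w+x)}-1$. Its principal value integral over $\mathbb R$ is the constant term $-\pi t$. Compare this integral with $\sum_n\psi(n)$. Each unit interval within distance $1+\sqrt t$ of $-\operatorname{Re}w$ contributes an error of at most $2$. The other intervals contribute $O(\sqrt t)$ in total, because $|\psi'(x)|\le t/(x+\operatorname{Re}w)^2$.

*Proof of Theorem 1.* (i) Put $q=e^{2\pi i\zeta}$. The functions $\mathbb Ee^{2\pi imw}$ are analytic in $\zeta$ and bounded by $|q|^m$. Along a subsequence they converge to analytic functions $u_m$ on the upper half plane, and $S\to-i\pi U$, where $U=1+2\sum_{m\ge1}u_m$.

For fixed $\zeta$ with large $\eta$, Eq. (7) shows that $\mathbb Ew$ is bounded. Since $\tau,\sigma\to0$, Eqs. (9) and (10) give
$$u_m=x^m\exp\Bigl(\alpha\sum_{m'\ge1}W(mm')\frac{u_{m'}}{m'}\Bigr),\qquad x=qe^{-2\pi^2\alpha}.\tag{12}$$
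By analyticity this holds for all $\eta>0$.

The bound $|J_1(y)|\le y/2$ gives $|W(mm')|/m'\le4\pi^2m$. For small $|x|$, the right side of (12) is therefore a contraction of the ball $\sum|u_m|\le1$. Its fixed point is unique and analytic in $x$. Thus the whole sequence converges, and $U$ is an analytic function of $q$ in the unit disc with $U(0)=1$.

Also $\operatorname{Re}U\ge0$, since $\operatorname{Im}\cot\pi w\le0$. By Herglotz's theorem, $U=1+2\sum_m\hat\rho_\alpha(m)q^m$ for a probability measure $\rho_\alpha$ on $\mathbb R/\mathbb Z$. Equivalently, $-i\pi U$ is the Stieltjes transform of its periodic extension. Lemma 5 with $\varepsilon=1$ gives the convergence.

Equation (12) is the recursion for labeled rooted trees. Give each vertex a mark $m_i\ge1$ and the weight $x^{m_i}/m_i$, and give each edge the weight $\alpha W(m_im_j)$. Then $u_m/m$ is the exponential generating function of the trees whose root has mark $m$. In $\sum_mu_m$, summing over the position of the root multiplies the weight of each unrooted tree by $\sum_im_i$. This is (3).

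(ii) For Eq. (1), relation (7) gives $w=\zeta-\alpha\pi\cot\pi w+o(1)$. So the limits $u_m$ of $e^{2\pi imw}$ satisfy (12) with $W(y)$ replaced by $-4\pi^2y$, and the same argument applies. The displacement is part of Proposition 4.

(iii) In the mean-field case $u_m=u_1^m$. With $t=4\pi^2\alpha$, the sum $\varphi=\sum_mu_m$ solves $\varphi=x(1+\varphi)e^{-t\varphi}$. Lagrange inversion yields
$$\hat\rho^{\rm mf}_\alpha(m)=\frac{e^{-mt/2}}m\sum_{j=0}^{m-1}\binom m{j+1}\frac{(-mt)^j}{j!}.$$
These are the moments of free unitary Brownian motion at time $t$, whose support is a proper arc of the circle for $t<4$ [16]. This gives the gaps.

For the true profile, (10)–(12) imply, uniformly in $\eta>0$,
$$|u_m|\le a_m^2:=\exp\bigl(-2\pi^2\alpha m+C\alpha\sqrt m\bigr).$$
So $U$ is bounded.

To bound $\operatorname{Re}U$ from below, let $w'=\zeta/2-\sum_{i\le k/2}(X_i-\gamma)$. Then $\mathbb Ee^{2\pi imw}=(\mathbb Ee^{2\pi imw'})^2$, up to one factor $\mathbb Ee^{-2\pi im(X_1-\gamma)}$ when $k$ is odd. That factor tends to $1$ for large $\eta$, and hence for all $\eta>0$ by Vitali's theorem. Since $\operatorname{Im}w'>0$, the numbers $\mathbb Ee^{2\pi imw'}$ are the Fourier coefficients of a mixture of Poisson kernels. Passing to a subsequence, $u_m=\hat\nu(m)^2$ for a probability measure $\nu$ on the circle with $|\hat\nu(m)|\le a_m$.

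The probability measures obeying these bounds form a compact set. Each has a real-analytic density, which has finitely many zeros. Therefore
$$\operatorname{Re}U=\sum_{m\in\mathbb Z}\hat\nu(m)^2=\int_0^1\nu(y)\nu(-y)\,dy>0 .$$
This expression is continuous in $\nu$ on the compact set, so it has a positive minimum. As $\operatorname{Re}U$ is the Poisson integral of $\rho_\alpha$, both density bounds follow. ∎

*Proof of Theorem 2.* Fix $\zeta$ with large imaginary part, and apply Proposition 4 at $\varepsilon\zeta$. The quantity
$$\varphi_d=\varepsilon S(\varepsilon\zeta)=-i\pi\varepsilon-2\pi i\varepsilon\sum_{m\ge1}\mathbb Ee^{2\pi imw}\tag{13}$$
is bounded. Let $\varphi$ be a limit point, so that $\operatorname{Im}\varphi\le0$.

Since $\alpha_k\tau/\varepsilon^2\to c_f$, Eq. (7) gives $\tau\mathbb Ew/\varepsilon\to-c_f\varphi$. Insert this and (11) into (9), with $t=y/\varepsilon$. Uniformly for bounded $y\ge0$,
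$$\mathbb Ee^{iyw/\varepsilon}\to\exp\bigl(iy(\zeta-c_f\varphi)-\pi ay-b^2y^2/2\bigr).$$
The left side is bounded by $e^{-y\operatorname{Im}\zeta}$, so the Riemann sum (13) converges to the corresponding integral. This gives
$$\varphi=\int\frac{V(dx)}{\zeta-c_f\varphi-x},\qquad V=\mathcal C(\pi a)*\mathcal N(b^2).$$
This is Pastur's equation [17], whose unique solution with $\operatorname{Im}\varphi\le0$ is the Stieltjes transform of $V\boxplus\mathcal S(c_f)$. Lemma 5 gives vague convergence. The convergence is weak because $\Lambda_k[-\frac12,\frac12]\to1$ by Theorem 1.

For Eq. (1), use $\varepsilon=\sqrt{\alpha_k}$ instead. Then (7) gives $w/\varepsilon=\zeta-\varphi_d+o(1)$, so $\varphi_d=\varepsilon/w+o(1)$. Hence $\varphi=1/(\zeta-\varphi)$, which is the equation of $\mathcal S(1)$. We conclude in the same way. ∎

To conclude, the mean-field description of the Laplacian spectrum cannot be made exact at the scale of one fringe. Throughout the window (2), its error is a fixed fraction of the mass of a fringe, however large the degree. The correct limits are (3) and (5), and they depend on the block structure only through $\alpha_k$ and $f$. We make no claim outside this window. The corrections $\tau$ and $\sigma$ decay only logarithmically, so the theorems are not numerical predictions for the mean degree $300$ simulated in Ref. [9].

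---

# Supplemental Material

Constants may depend on $A$ and the block structure. The notation $\tilde O$ hides powers of $\ell$, so that $\tilde O(d^{-0.02})=O(\delta)$. An event is *overwhelming* if it fails with probability $O(d^{-p})$ for every $p$.

## I. POISSON AVERAGES

Put $\Delta=k-D$. Stirling's formula and (2) give $\Delta^2\sim D\ell$. Let $M=d^{0.48}$, and divide the integers $j\ge0$ into three zones:

- *near*, if $|j-k|\le M$;
- *central*, if $|j-D|\le|\Delta|/2$;
- *remote*, otherwise.

Since $p_{j+1}/p_j=D/(j+1)$, we have $p_j=p_k(1+\tilde O(d^{-0.02}))$ in the near zone. By Chernoff's bound and Stirling's formula, the noncentral $j$ have total mass at most $d^{-1/9}$, and each has $p_j\le d^{-0.61}$.

For $k'\in\{k-1,k\}$ and central $j$,
$$\frac1{k'-j}=\frac1\Delta+\frac{j-D}{\Delta^2}+O\Bigl(\frac{D+(j-D)^2}{|\Delta|^3}\Bigr).\tag{S1}$$
The other two zones contribute $O(d^{-0.59})$ to $H_{k'}$. Hence $\Delta H_{k'}=1+O(1/\ell)$. It follows that $\Delta\gamma=f+O(1/\ell)$ and
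$$k\gamma=\frac{kfH_{k-1}}{1+\gamma}+\beta+O(d^{-1/2}).\tag{S2}$$

The identity $jp_j=Dp_{j-1}$ gives $DH_{k-1}=kH_k-1+p_k$. Therefore $kH_{k-1}=DH_k+1+o(1)$. Since $kH_{k-1}^2\to0$, this proves $E_k-E_k^{\rm mf}\to f$.

Define
$$\tau=\kappa\sum_{j\ \rm central}\frac{p_j}{(k-j)^2},\qquad \sigma_0^2=\kappa\sum_{j\ \rm central}p_j\Bigl(\frac1{k-j}-\gamma\Bigr)^2,\qquad \sigma^2=\sigma_0^2+(D-\kappa)\gamma^2 .$$
By (S1), $\tau\sim f/\ell$. If $f<1$, then $\ell\sigma^2\to f(1-f)^2+(1-f)f^2=f(1-f)$. If $f=1$, the constant term of (S1) cancels against $\gamma$, and $\sigma^2\sim D^2/\Delta^4$. In both cases $\sigma\sim\sigma_*$.

Let $F(x)=e^{-ix}-1+ix$. For $\operatorname{Im}x\le0$ we have
$$|F(x)|\le|x|^2,\qquad |F'(x)|\le|x|,\qquad |F(x)+x^2/2|\le|x|^3.$$

**Lemma S1.** *Let $\alpha_k\le\eta\le2\sqrt D$ and $h=\eta+\ell^{A+3}$. Let $v_j$ be random variables with $\operatorname{Im}v_j\ge\eta$, such that $\max_{j\le2D}|v_j|\le4h$ overwhelmingly. Let $K$ be an independent Poisson variable of mean $D$. For $k'\in\{k-1,k\}$ and real $|\gamma'|\le d^{-1/2}$, put*
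$$Y=\frac1{(k'-K)(1+\gamma')+v_K},\qquad \mathcal E=\mathbb EY-\frac{H_{k'}}{1+\gamma'} .$$

*(a) We have $d|\mathcal E|\le Ch\alpha_k/\eta+o(h)$ and $d\,\mathbb E|Y|^2\le Ch\ell^A$.*

*(b) Suppose also that $\eta\le\ell$. Let $v$ satisfy $\operatorname{Im}v\ge\eta$ and $|v|\le d^2$ always, and $|v|\le4h$ overwhelmingly. Assume $\mathbb E|v_j-v|\le d^{-0.2}$ for $|j-k|\le2|\Delta|$. Then, for $0\le t\le\ell^2$,*
$$\kappa\,\mathcal E=\alpha_k\,\mathbb E\,\pi\cot\pi v-\tau\,\mathbb Ev+O(\delta),\tag{S3}$$
$$\kappa\,\mathbb EF\bigl(t(Y-\gamma)\bigr)=\alpha_k\sum_{n\in\mathbb Z}\mathbb EF\Bigl(\frac t{n+v}\Bigr)-\tfrac12\sigma_0^2t^2+O(\delta).\tag{S4}$$

*Proof.* Since $|Y|\le1/\eta\le\ell^A$, we may discard the exceptional events and the event $K>2D$. Write $n=k'-j$, and let $Y_j$ be the value of $Y$ when $K=j$. Put $Y_j^0=1/[n(1+\gamma')]$ for $n\ne0$, and $Y_j^0=0$ for $n=0$. Then $\mathcal E=\sum_jp_j\mathbb E(Y_j-Y_j^0)$.

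(a) If $|n|>10h$, then $|Y_j|\le2/|n|$ and $|Y_j-Y_j^0|\le Ch/n^2$. Summing over the three zones,
$$\sum_{|n|>10h}\frac{p_j}{n^2}\le C\Bigl(\frac{p_k}h+\frac1{\Delta^2}+\frac{d^{-1/9}}{M^2}\Bigr)=o(1/d).$$
So these terms contribute $o(h)$ to both quantities.

Let $P=d\max_{|n|\le10h}p_j$. The remaining terms contribute at most $CP(h/\eta+\ell)$ to $d|\mathcal E|$, and at most $CPh/\eta^2$ to $d\,\mathbb E|Y|^2$. If $10h+1\le M$, then $P\le C\alpha_k$ and the claim follows. Otherwise $\eta\sim h\ge M/11$. These $j$ are noncentral, because $h=o(|\Delta|)$. Thus $P\le d^{0.39}$, and both contributions are $o(h)$.

(b) Now $h$, $t$ and $1/\eta$ are all $\tilde O(1)$.

In the near zone, $Y_j$, $Y_j-\gamma$ and $1/(n+v)$ are $\tilde O(1/(1+|n|))$, and
$$\Bigl|Y_j-\frac1{n+v}\Bigr|=\tilde O\Bigl(\frac{|n\gamma'|+|v_j-v|}{1+n^2}\Bigr).$$
We may therefore replace $\kappa p_j$ by $\alpha_k$, $Y_j$ by $1/(n+v)$, and $Y_j^0$ by $\mathbf 1_{n\neq0}/n$, at total cost $O(\delta)$. The bound on $F'$ lets us drop $\gamma$ at the same cost. The resulting summands are $\tilde O(1/(1+n^2))$, so extending the sums to all $n$ costs $\tilde O(1/M)$. This gives the first terms of (S3) and (S4).

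In the remote zone, $Y_j-Y_j^0$ and $F(t(Y_j-\gamma))$ are $\tilde O(M^{-2})$. They contribute $\tilde O(d^{8/9}M^{-2})=O(\delta)$.

In the central zone,
$$Y_j-Y_j^0=-\frac{v_j}{(k-j)^2}+\tilde O(d^{-3/2}),\qquad F\bigl(t(Y_j-\gamma)\bigr)=-\frac{t^2}2\Bigl(\frac1{k-j}-\gamma\Bigr)^2+\tilde O(d^{-3/2}).$$
Summing against $\kappa p_j$, and replacing $v_j$ by $v$, gives the second terms. ∎

## II. REDUCTION OF THE CAVITY EQUATIONS

We now prove Proposition 4. By the definition of $w_j$,
$$z-Z_r=(k-K_r)(1+\gamma)+w_{K_r},\qquad z-1-Z_r=(k-1-K_r)(1+\gamma)+\gamma+w_{K_r}.\tag{S5}$$
Both reciprocals have the form treated in Lemma S1.

*A priori bounds.* We claim that, for a large constant $C_1$, all $|\operatorname{Re}\zeta|\le\ell$ and all $C_1\alpha_k\le\eta\le2\sqrt D$,
$$k|\mathbb EX_1-\gamma|\le h,\qquad d\,\mathbb E|G_s|^2\le h\ell^{A+1}\quad\text{for all }s.\tag{S6}$$
At $\eta=2\sqrt D$ this follows from $|G_s|\le1/\eta$ and $k\gamma=o(\sqrt d)$. All quantities are continuous in $\eta$. It therefore suffices to show that (S6) implies the same inequalities with the right sides halved.

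Assume (S6). A centered sum of $O(d)$ copies of $X^{(s)}$ has variance $O(h\ell^{A+1})$ and summands bounded by $2\ell^A$. By Bernstein's inequality, its modulus exceeds $h/2$ with probability $O(e^{-c\ell^2})$. A union bound shows that $|w_j|+|\gamma|\le4h$ for all $j\le2D$, overwhelmingly.

For $s\ne r$, use also $|\mathbb EX^{(s)}|^2\le h\ell^{A+1}/d$ and the concentration of $K_s$. These give $z-Z_s=D-d_s+\tilde O(d^{3/4})$ overwhelmingly. Hence, overwhelmingly,
$$G_s\ \text{ and }\ \frac1{z-Z_s}\ \text{ equal }\ \frac1{D-d_s}+O(d^{-1.2})\qquad(s\ne r).\tag{S7}$$
Combining this with (S2),
$$k(\mathbb EX_1-\gamma)=kf\Bigl(\mathbb EG_r-\frac{H_{k-1}}{1+\gamma}\Bigr)+O(\delta).\tag{S8}$$
By Lemma S1(a), the modulus of (S8) is at most $Ch/C_1+o(h)$, with $C$ independent of $C_1$. This is at most $h/2$ when $C_1$ is large. The same lemma and (S7) give $d\,\mathbb E|G_s|^2\le Ch\ell^A$ for all $s$. This proves (S6).

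*Proof of (7) and (8).* Let $|\zeta|\le\ell$. By (S6), $\mathbb E|w_j-w|=\tilde O(d^{-1/4})$ for $|j-k|\le2|\Delta|$. So Lemma S1(b) applies with $v=w$ to both expressions in (S5).

The left side of (S8) is $\zeta-\mathbb Ew$, and $kf=\kappa(1+\tilde O(d^{-1/2}))$. Thus (S3) gives
$$\zeta-\mathbb Ew=\alpha_kS-\tau\mathbb Ew+O(\delta),\tag{S9}$$
which is (7). Next apply (S3) to $1/(z-Z_r)$, and (S7) to the other terms of $\Gamma$. The left side of (8) equals a real constant plus $S-\tau\mathbb Ew/\alpha_k+O(\delta/\alpha_k)$. Substituting (7) gives (8).

*Proof of (9).* Write $\mathbb Ee^{-it(X_1-\gamma)}=1+y$, so that
$$ky=-it(\zeta-\mathbb Ew)+k\,\mathbb EF\bigl(t(X_1-\gamma)\bigr).$$
In the last term, neighbors in block $r$ contribute (S4). By (S7), the others contribute $-\frac12(D-\kappa)\gamma^2t^2+O(\delta)$. Using (S9) and the identity
$$\Psi_t(w)=\sum_nF\Bigl(\frac t{n+w}\Bigr)-it\pi\cot\pi w,$$
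we obtain
$$ky=\alpha_k\mathbb E\Psi_t(w)+it\tau\mathbb Ew-\tfrac12\sigma^2t^2+O(\delta).$$
In particular $y=\tilde O(1/d)$. Since $\mathbb Ee^{itw}=e^{it\zeta}(1+y)^k$, Eq. (9) follows.

*The mean-field equations.* Here $g_r=\mathbb EY$, with $k'=k$, $\gamma'=0$ and $v_j=w$ for all $j$. Replace (S6) by
$$|\zeta-w|\le h,\qquad d|g_s|^2\le h\ell^{A+1}\quad\text{for all }s.$$
This holds at $\eta=2\sqrt D$. Whenever it holds, we have $|w|\le2h$, and Eq. (1) gives $g_s=1/(D-d_s)+O(d^{-1.2})$ for $s\neq r$. Consequently
$$\zeta-w=\kappa(g_r-H_k)+O(\delta).$$
Lemma S1(a) closes the continuity argument as before. Equation (S3) then gives (7) and (8). ∎

## III. FINITE NETWORKS

It remains to compare $\Gamma$ with $\Gamma_N=N^{-1}\operatorname{Tr}R$, where $R=(z-\boldsymbol L)^{-1}$. We interpolate between system sizes, following the idea of Guerra and Toninelli [18]. Below, $Q$ denotes a quantity bounded by $C(d\log N)^{C_0}$, with $C_0$ absolute. Its value may change from line to line.

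**Lemma S2.** *For any fixed block structure, if $|z|=O(d)$ and $\eta=\operatorname{Im}z\ge1/d$, then $\mathbb E|\Gamma_N(z)-\Gamma(z)|\le QN^{-1/6}$.*

Since $1/p_k\le d^2$, this error is $o(p_k)$ when $d\le N^{c_0}$ and $c_0$ is small. That is what Lemma 5 requires.

*Proof.* Let $\xi_i=(R_{ii},(R^2)_{ii})$. Adding an edge changes $R$ and $R^2$ by matrices of rank at most two and norm at most $Q$. So the changes of the $\xi_i$ have total modulus at most $Q$.

We may therefore replace each edge indicator by a Poisson variable of the same mean $\pi_{ij}=O(d/N)$, since this alters $O(d^2)$ edges on average. By the Poisson Poincaré inequality, any sum $\sum_i\phi_i(\xi_i)$ of $Q$-Lipschitz functions has variance at most $QN$. In particular, it suffices to bound $|\mathbb E\Gamma_N-\Gamma|$.

Take $2N$ nodes, and split each block evenly using signs $\chi_i=\pm1$. Give the pair $ij$ the rate $\pi_{ij}(1+y\chi_i\chi_j)/2$. At $y=0$ this is the model of size $2N$. At $y=1$ it is two independent models of size $N$. With $b=e_i-e_j$, the Sherman–Morrison formula gives
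$$\frac{\partial}{\partial y}\mathbb E\operatorname{Tr}R=\frac14\sum_{i,j}\pi_{ij}\chi_i\chi_j\,\mathbb E\frac{b^TR^2b}{1-b^TRb}.\tag{S10}$$
The same formula shows that $|1-b^TRb|^{-1}\le1+2/\eta$.

Except with probability $O(N^{-3})$, all degrees are at most $d\log N$. In that case
$$-\operatorname{Im}R_{ii}=\eta\|Re_i\|^2\ge\frac{\eta}{\|(\bar z-\boldsymbol L)e_i\|^2}\ge\frac1Q .$$
So every $\xi_i$ lies in the convex set $\Omega=\{\xi\in\mathbb C^2:|\xi|\le Q,\ \operatorname{Im}\xi^{(1)}\le-1/Q\}$. On $\Omega\times\Omega$ the function
$$\Phi(\xi,\xi')=\frac{\xi^{(2)}+\xi'^{(2)}}{1-\xi^{(1)}-\xi'^{(1)}}$$
is bounded by $Q$ and is $Q$-Lipschitz. Extend it by projecting each argument onto $\Omega$.

The fraction in (S10) differs from $\Phi(\xi_i,\xi_j)$ by at most $Q(|R_{ij}|+|(R^2)_{ij}|)$. By Cauchy–Schwarz, these differences sum to at most $QN^{3/2}$.

For fixed $\xi$ and a fixed block $s$, the sum $\sum_{j\in s}\chi_j\Phi(\xi,\xi_j)$ has mean zero, by symmetry between the two halves. Its variance is at most $QN$. A net of mesh $N^{-1/6}$ in $\Omega$ has at most $QN^{2/3}$ points. Summing the variances over the net and using the Lipschitz bound gives
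$$\mathbb E\sup_{\xi\in\Omega}\Bigl|\sum_{j\in s}\chi_j\Phi(\xi,\xi_j)\Bigr|\le QN^{5/6}.$$
Since $\pi_{ij}$ depends only on the blocks of $i$ and $j$, the modulus of (S10) is at most $QN^{5/6}$. Hence $|\mathbb E\Gamma_{2N}-\mathbb E\Gamma_N|\le QN^{-1/6}$. Summing over the sizes $N,2N,4N,\dots$ with $d$ fixed completes the proof. ∎
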